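# A Decidability Threshold for Robust Verification of Stochastic Systems under Point-Mass Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $X_{t+1}=f(X_t)+b(X_t)w_t+\xi_t$ on a bounded working space, where the perturbation $\xi_t$ may depend on the past but is chosen before the noise $w_t$. Robust verification asks, to a given precision, for a number between the worst-case probability of an $\omega$-regular property and the same quantity under a larger perturbation bound and slightly relaxed labels. Such margins make deterministic verification decidable. We show that they do not suffice for stochastic systems, and we locate the boundary in terms of a Lipschitz bound $\ell$ on $b$. For rational piecewise polynomial systems with scalar Gaussian noise, the problem is solvable if and only if $\ell=0$. For every effectively given scalar noise whose support has convex hull $[-1,1]$, it is solvable by a finite abstraction if $\ell<1$ and unsolvable if $\ell>1$. The value $\ell=1$ is left open. Unsolvability already holds for reachability in dimension at most 12. For polynomial systems with two Gaussian inputs and positive perturbation bounds the problem is $\Sigma^1_1$-hard, and some such systems have no robustly complete finite-state abstraction at all. The lower bounds use degenerate noise as an authentication key, with which a system detects perturbations of its own state.

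**Keywords:** Verification of stochastic systems · Finite-state abstraction · Robust completeness · Point-mass perturbation · Undecidability

## 1 Introduction

Infinite-horizon verification of nonlinear systems is undecidable, because a real-valued state can store the configuration of a Turing machine [14]. Small perturbations destroy such encodings, and a long line of work turns this into the principle that robustness implies decidability [9, 2, 5]. Liu [15] gave the principle its abstraction-based form. For a deterministic Lipschitz system on a bounded domain and bounds $\vartheta_1<\vartheta_2$, one can compute a finite abstraction with all behaviours of the $\vartheta_1$-perturbed system and only behaviours of the $\vartheta_2$-perturbed one. Converse theorems for barrier certificates rest on a similar margin [19]. The "robust undecidability" of [13] concerns a different notion, which blurs the acceptance of trajectories and keeps the dynamics exact.

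Meng and Liu [16, 17] took up this programme for stochastic difference equations. They start from a system with bounded point-mass perturbations, but compare its abstraction with a system under $\mathcal L_1$-bounded perturbations. Over an infinite horizon this is a large concession. A perturbation with $\mathbb E|\xi_t|\le\vartheta$ can jump by $M$ with probability $\vartheta/M$ at each step, so it can expel the state from any bounded set almost surely. They observe that point masses cannot reproduce the transition measures of their interval Markov chains (IMCs). This leaves open whether another abstraction, or another method altogether, is complete for point masses.

Later completeness results do not answer this question. Gracia and Lahijanian [11] prove that set-valued abstractions converge, for finite horizons and kernels with bounded densities. Xue [20] obtains complete polynomial certificates for lower bounds on reach-avoid probabilities, for uniformly absolutely continuous kernels. The undecidability results for stochastic hybrid systems in [6] allow no margin in the dynamics.

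Our first contribution is to show that *no algorithm* is robustly complete for point-mass perturbations. With Gaussian noise, it is undecidable whether an unperturbed system reaches a set with probability at least $0.99$, or every perturbation of a fixed size reaches a neighbourhood of that set with probability at most $0.01$. This holds under every positive bound on the Lipschitz constant of $b$.

Our second contribution is a threshold for bounded noise. If the noise term is a contraction in the state, then a finite Markov decision process (MDP) is sound and robustly complete, for any Lipschitz drift and any positive tolerance in the labels. For every nonconstant bounded scalar noise, undecidability returns as soon as the Lipschitz constant of the noise term may exceed one.

Our third contribution concerns polynomial Gaussian systems with $\vartheta_1>0$. Robust verification of recurrence is then $\Sigma^1_1$-hard, even against perturbations of unlimited size, and finite-state abstractions can fail to exist.

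The mechanism is as follows. Next to its data $z$, the system stores a fresh noise sample $u$ and the product $uz$. A perturbation chosen before $u$ cannot change $z$ and repair the product. The mismatch drives a multiplicative noise that no perturbation can cancel. The product tag is a real-valued analogue of the algebraic manipulation detection codes of Cramer et al. [8]. That multiplicative noise can defeat every controller is the uncertainty threshold principle [3]. Using randomness to check an unbounded computation has a precedent in finite-state interactive proofs [7].

Section 2 defines the problem and states the threshold theorem. Sections 3 and 4 prove its two sides. Section 5 treats polynomial systems, and Section 6 concludes.

**Notation:** We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $\mathbb B$ for the closed unit ball. Clipping to $[0,1]$ is denoted by $\langle s\rangle=\min\{1,\max\{0,s\}\}$, applied coordinatewise to vectors. The symbols $\Diamond$ and $\Box$ mean "eventually" and "always".

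## 2 Preliminaries

### 2.1 Stochastic systems with point-mass perturbations

We study

$$X_{t+1}=f(X_t)+b(X_t)w_t+\xi_t,\qquad X_0=x_0\in\mathcal W. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R^n$ and $b:\mathbb R^n\to\mathbb R^{n\times k}$ are locally Lipschitz, and the $w_t$ are i.i.d. with law $\nu$. The working space $\mathcal W$ is a compact box. We put $\Delta=\mathbb R^n\setminus\mathcal W$ and $\mathcal W^+=\mathcal W+\mathbb B$, and write $\operatorname{Lip}(b)$ for the Lipschitz constant of $b$ on $\mathcal W^+$.

**Definition 1.** A *point-mass perturbation of intensity* $\vartheta\in[0,\infty]$ is a sequence with $|\xi_t|\le\vartheta$, together with a filtration $(\mathcal F_t)$, such that $\xi_t$ is $\mathcal F_t$-measurable and $w_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

Given the past, $\xi_t$ thus has a Dirac law and merely translates the transition measure, as in [16, Section 2.4]. Memory and private randomization are allowed. From now on, "perturbation" has this meaning.

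A labelling $L:\mathcal W\to2^\Pi$ is constant on the pieces of a finite rectangular partition. The *trace* of a path in $\mathbb R^n$ lists its labels until its first visit to $\Delta$. From then on it repeats a special letter at which no proposition holds.

A system is *explicit* if $x_0$ and all corners are rational, and the entries of $f$ and $b$ are built from coordinates and rational constants using $+$, $\times$ and $\max$. The law $\nu$ is *effective* if, given a rational box, one can approximate its measure to any precision and decide whether that measure is zero. Examples are the standard Gaussian, the uniform law on $[-1,1]$ and the fair coin on $\{-1,1\}$.

### 2.2 Robust abstractions and robust verification

**Definition 2.** For a Borel set $\Psi$ of traces and $r\in[0,1]$, write $X\models_r\Psi$ if some path $Y$ with $\sup_t|X_t-Y_t|\le r$ has its trace in $\Psi$. This event is analytic, hence universally measurable. Let

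$$P^r_\vartheta(\Psi)=\sup\mathbb P(X\models_r\Psi),$$

where the supremum is over perturbations of intensity $\vartheta$. We abbreviate $P^0_\vartheta$ to $P_\vartheta$.

A *finite-state model* $\mathbb I$ has finitely many labelled states, an initial state, and a nonempty set of successor distributions at each state. Finite MDPs and IMCs are examples. A policy chooses a distribution at each step, possibly at random and using the history. We write $P_{\mathbb I}(\Psi)$ for the supremum of the probability of $\Psi$ over policies.

**Definition 3.** Let $0\le\vartheta_1<\vartheta_2$ and $r\in(0,1]$. The model $\mathbb I$ is *sound and robustly complete* if, for all $\omega$-regular $\Psi$,

$$P_{\vartheta_1}(\Psi)\le P_{\mathbb I}(\Psi)\le P^r_{\vartheta_2}(\Psi). \tag{2}$$

*Robust verification* is the following problem. Given an explicit system, an $\omega$-regular $\Psi$, rational $\vartheta_1,\vartheta_2,r$ as above and a rational $\varepsilon>0$, output a rational number in

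$$\big[P_{\vartheta_1}(\Psi)-\varepsilon,\;P^r_{\vartheta_2}(\Psi)+\varepsilon\big].$$

**Remark 1.** Applied to $\Psi$ and its complement, (2) controls both ends of the range of satisfaction probabilities. It is the point-mass counterpart of [16, Corollary 3], with a label tolerance of the kind used in [12]. Our positive result uses this tolerance and uses perturbations with memory. Allowing both only strengthens the negative results.

**Theorem 1.** *Fix a law $\nu$ on $\mathbb R$ and a rational $\ell\ge0$. Consider robust verification for explicit systems with noise law $\nu$ and $\operatorname{Lip}(b)\le\ell$.*

1. *If $\nu=\mathcal N(0,1)$, it is solvable by an algorithm if and only if $\ell=0$.*
2. *Suppose that the support of $\nu$ has convex hull $[-1,1]$. The problem is solvable if $\ell<1$ and $\nu$ is effective. It is unsolvable if $\ell>1$.*

*Both negative statements hold for $\Psi=\Diamond\,\mathrm{goal}$, $\vartheta_1=0$, fixed $\vartheta_2$ and $r$, and dimension at most 12.*

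An affine change of the noise, absorbed into $f$ and $b$, brings every nonconstant bounded scalar law into the normalization of part 2.

## 3 Robust Completeness below the Threshold

In this section the noise may have any dimension. We partition the noise space, as set-valued abstractions do [10]. The perturbation is selected before the noise cell, and only the rounding may depend on that cell.

**Theorem 2.** *Suppose that $\nu$ has bounded support $S$ and that, for some $\lambda<1$,*

$$|(b(x)-b(x'))w|\le\lambda|x-x'|\qquad(x,x'\in\mathcal W^+,\ w\in S). \tag{3}$$

*Then for all $0\le\vartheta_1<\vartheta_2$ and $r\in(0,1]$ there is a finite MDP satisfying (2) for every Borel $\Psi$.*

**Proof.** Let $\Lambda$ bound both $|b|$ and the Lipschitz constant of $f$ on $\mathcal W^+$. For $\eta>0$ put

$$\rho=(2\Lambda+\lambda+1)\eta,\qquad \delta=\frac{\rho+(\Lambda+1)\eta}{1-\lambda}.$$

Choose $\eta$ so that $\delta\le r$ and $\Lambda\delta\le\vartheta_2-\vartheta_1$. Construct $\mathbb I$ as follows.

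(i) Partition $\mathcal W$ into finitely many boxes $q$ of diameter at most $\eta$ on which $L$ is constant, and pick $x_q\in q$. The states are these boxes and an absorbing state $\Delta$. The initial state is the box containing $x_0$.

(ii) Cover $S$ by finitely many disjoint boxes $S_j$ of diameter at most $\eta$, and pick $\omega_j\in S_j$. Pick a finite $\eta$-dense subset $\Xi$ of $\vartheta_1\mathbb B$.

(iii) For $\zeta\in\Xi$ put $c(q,\zeta,j)=f(x_q)+b(x_q)\omega_j+\zeta$. Let $\operatorname{Post}(q,\zeta,j)$ be the set of states meeting $c(q,\zeta,j)+\rho\mathbb B$.

(iv) An action at $q$ is a pair $(\zeta,\pi)$ with $\pi(j)\in\operatorname{Post}(q,\zeta,j)$ for all $j$. It draws $j$ with probability $\nu(S_j)$ and moves to $\pi(j)$.

*Claim 1: $P_{\vartheta_1}(\Psi)\le P_{\mathbb I}(\Psi)$.*

Fix a perturbation of intensity $\vartheta_1$. Let $q_t$ be the state containing $X_t$, frozen once it equals $\Delta$. Choose an $\mathcal F_t$-measurable $\zeta_t\in\Xi$ within $\eta$ of $\xi_t$. If $q_t\ne\Delta$ and $w_t\in S_j$, then

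$$|X_{t+1}-c(q_t,\zeta_t,j)|\le\Lambda\eta+\lambda\eta+\Lambda\eta+\eta=\rho,$$

so $q_{t+1}\in\operatorname{Post}(q_t,\zeta_t,j)$. Since $w_t$ is independent of $\mathcal F_t$, the law of $q_{t+1}$ given $\mathcal F_t$ is a convex combination of the distributions available at $q_t$. The same is then true of its law given $q_0,\dots,q_t$. Hence some policy generates the law of $(q_t)$, whose trace is that of $X$.

*Claim 2: $P_{\mathbb I}(\Psi)\le P^r_{\vartheta_2}(\Psi)$.*

Fix a policy. Run it with independent private randomness, using the index $j_t$ for which $w_t\in S_{j_t}$. This produces actions $(\zeta_t,\pi_t)$ and states $q_{t+1}=\pi_t(j_t)$. While $q_t\ne\Delta$, put $Y_t=x_{q_t}$ and

$$\xi_t=\zeta_t+f(Y_t)-f(X_t).$$

This choice does not use $w_t$. When $q_{t+1}=\Delta$ for the first time, let $Y_{t+1}$ be a point of $\Delta$ within $\rho$ of $c(q_t,\zeta_t,j_t)$. From then on use $\xi=0$, and let $Y=X$ at later times.

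Initially $|X_0-Y_0|\le\eta\le\delta$. Suppose that $q_t\ne\Delta$ and $|X_t-Y_t|\le\delta$. Then $X_t\in\mathcal W^+$ and $|\xi_t|\le\vartheta_1+\Lambda\delta\le\vartheta_2$. Moreover,

$$X_{t+1}-c(q_t,\zeta_t,j_t)=(b(X_t)-b(Y_t))w_t+b(Y_t)(w_t-\omega_{j_t}).$$

Therefore $|X_{t+1}-Y_{t+1}|\le\lambda\delta+\Lambda\eta+\rho+\eta=\delta$. By induction, $X$ stays within $r$ of $Y$ forever, and $Y$ has the trace of $(q_t)$. ∎

**Corollary 1.** *The positive statements of Theorem 1 hold.*

The proof is in Appendix A.

**Remark 2.** If $\xi_t$ could depend on $w_t$, it could place $X_{t+1}$ exactly on $Y_{t+1}$ at an extra cost $O(\eta)$. For bounded noise, neither $\lambda<1$ nor $r>0$ would then be needed. The threshold in Theorem 1(2) therefore comes from the perturbation having to move first.

## 4 Undecidability above the Threshold

In this section the noise is scalar. Lemma 2 and Corollary 2 are proved in Appendix B.

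### 4.1 Sealed systems

The state $x=(z,u,v,a)\in\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R$ consists of data, a key, a tag and an alarm. Let $\mathcal W=[-1,1]^{2d+2}$, and let $\tau$ be the exit time from $\mathcal W^+=[-2,2]^{2d+2}$. If $X\models_r\Diamond\,\mathrm{goal}$, then $X_t$ is within $r$ of the goal set at some time $t<\tau$.

**Definition 4.** Let $F:\mathbb R^{d+1}\to[0,1]^d$ and $\kappa,g:\mathbb R^d\to[0,1]$ be Lipschitz, and let $\sigma\in(0,1]$ and $\ell>0$. The associated *sealed system* is

$$
\begin{aligned}
z_{t+1}&=F(z_t,u_t)+\xi^z_t, & u_{t+1}&=\kappa(z_t)\,w_t+\xi^u_t,\\
v_{t+1}&=\sigma\kappa(z_t)F(z_t,u_t)\,w_t+\xi^v_t,\qquad & a_{t+1}&=\ell A(X_t)\,w_t+\xi^a_t,
\end{aligned}
$$

where

$$A(x)=\max\{|a|,\ \tfrac15|v-\sigma uz|,\ g(z)\}.$$

It starts with $z_0\in[0,1]^d$ and with $u_0$, $v_0$, $a_0$ equal to zero.

The map $v-\sigma uz$ is 5-Lipschitz on $\mathcal W^+$. Hence $\operatorname{Lip}(b)\le\ell$ provided that

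$$\operatorname{Lip}(g)\le1,\qquad\operatorname{Lip}(\kappa)\le\ell,\qquad\sigma\operatorname{Lip}(\kappa F)\le\ell. \tag{4}$$

The construction rests on the identity

$$v_{t+1}-\sigma u_{t+1}z_{t+1}=-\sigma\kappa(z_t)\,\xi^z_t\,w_t+\big(\xi^v_t-\sigma\xi^u_tz_{t+1}\big), \tag{5}$$

in which the last bracket is $\mathcal F_t$-measurable. If $\xi=0$ and $g(z_t)=0$ at all times, then $v_t=\sigma u_tz_t$ and $a_t=0$ at all times. In that case $X_t\in\mathcal W$ exactly when $|u_t|\le1$.

The next lemma shows that the seal turns a bound on each perturbation into a bound on their sum over the whole lifetime of the process.

**Lemma 1.** *Suppose that $\ell R>1$ and $p:=\min\{\mathbb P(w_0\ge R),\mathbb P(w_0\le-R)\}>0$. There are an integer $\gamma\ge1$ and a constant $C_0$, depending only on $\ell,R,p$, such that every perturbation of intensity 1 of a sealed system satisfies*

$$\mathbb E\sum_{t<\tau}\Big[g(z_t)^\gamma+\big(\sigma\kappa(z_t)|\xi^z_t|\big)^\gamma\Big]\le C_0 .$$

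**Proof.** For any vectors $\alpha,\alpha'$ we have

$$\mathbb P\big(|\alpha w_0+\alpha'|\ge R|\alpha|\big)\ge p. \tag{6}$$

Indeed, take a coordinate $i$ with $|\alpha_i|=|\alpha|$. On one of the events $\{w_0\ge R\}$ and $\{w_0\le-R\}$, the numbers $\alpha_iw_0$ and $\alpha'_i$ do not have opposite signs.

Choose $\gamma$ with $p(\ell R)^\gamma\ge2$, and put $M=(2\ell R)^\gamma$. Let $\Phi_t=A(X_t)^\gamma$ for $t<\tau$ and $\Phi_t=M$ for $t\ge\tau$. Since $A\le2$ on $\mathcal W^+$, we have $0\le\Phi_t\le M$.

On $\{t<\tau\}$, (6) gives $|a_{t+1}|\ge\ell RA(X_t)$ with conditional probability at least $p$. On that event $\Phi_{t+1}\ge(\ell R)^\gamma\Phi_t$, whether or not $\tau=t+1$. Thus $\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\ge\Phi_t\mathbf 1_{t<\tau}$, and summation gives

$$\mathbb E\sum_{t<\tau}A(X_t)^\gamma\le M. \tag{7}$$

This bounds the terms involving $g$.

Now put $h_t=\sigma\kappa(z_t)|\xi^z_t|\le1$. By (5) and (6), $A(X_{t+1})\ge Rh_t/5$ with conditional probability at least $p$. Hence, on $\{t<\tau\}$,

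$$p\,h_t^\gamma\le\mathbb E\big[(5/R)^\gamma A(X_{t+1})^\gamma\mathbf 1_{t+1<\tau}+\mathbf 1_{\tau=t+1}\ \big|\ \mathcal F_t\big].$$

Summing and using (7) proves the lemma with $C_0=M+((5/R)^\gamma M+1)/p$. ∎

Fix a deterministic two-counter machine for which

$$H=\{m\in\mathbb N:\text{the machine halts from the counter values }(m,0)\}$$

is undecidable [18]. Number its halting location by 1 and its other locations by distinct rationals in $[0,1/4]$. Encode location $l$ with counter values $c_1,c_2$ by $y=(l,2^{-c_1},2^{-c_2})$. Write $\operatorname{loc}(y)$ for the first coordinate of $y\in\mathbb R^3$, and $y^{[m]}$ for the code of the initial configuration on input $m$. The following simulation is standard, cf. [14].

**Lemma 2.** *There are an integer $K\ge2$ and an explicit $K$-Lipschitz map $G:\mathbb R^3\to[0,1]^3$ that fixes the codes of halting configurations and sends every other code to the code of its successor.*

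### 4.2 Bounded noise

Lemma 1 still permits many tiny perturbations, and these can corrupt a simulation. We therefore attach to the simulation a weight that shrinks as fast as errors grow, and we restart the simulation at random times.

**Theorem 3.** *Let the support of $\nu$ have convex hull $[-1,1]$, and let $\ell>1$ and $\varepsilon>0$ be rational. There are a rational $\vartheta>0$ and a computable sequence of explicit systems, indexed by $m$, of dimension 10 and with $\operatorname{Lip}(b)\le\ell$, such that*

$$m\in H\ \Rightarrow\ P_0(\Diamond\,\mathrm{goal})=1,\qquad m\notin H\ \Rightarrow\ P^{1/8}_\vartheta(\Diamond\,\mathrm{goal})\le\varepsilon .$$

**Proof.** Choose $R\in[1/2,1)$ with $\ell R>1$. Then $p>0$ because $\pm1$ lie in the support, and Lemma 1 provides $\gamma$ and $C_0$. Put $\beta=\gamma+1$, and choose a rational $B>1$ with

$$\theta:=B(1-p)^{1/\beta}<1.$$

The data are $z=(y,e)\in\mathbb R^3\times\mathbb R$, with $z_0=(y^{[m]},0)$. Define

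$$\chi(u)=\langle\tfrac12-2u\rangle,\qquad \mu(y)=K^{-1}+(B-K^{-1})\langle4\operatorname{loc}(y)-2\rangle,$$

$$F^y=(1-\chi(u))\,G(y)+\chi(u)\,y^{[m]},\qquad F^e=\Big\langle\langle4u-1\rangle\,\mu(y)\langle e\rangle+\langle-4u-1\rangle\Big\rangle .$$

Take $\kappa\equiv1$ and $g\equiv0$. The Lipschitz constant of $F$ is bounded independently of $m$, so one rational $\sigma$ satisfies (4) for all $m$. The goal set is $\{x\in\mathcal W:\operatorname{loc}(y)\ge3/4,\ e\ge3/4\}$.

*Claim 1: If $m\in H$, the unperturbed process reaches the goal almost surely.*

Here $u_{t+1}=w_t$, so the process stays in $\mathcal W$. A key $u\le-1/2$ resets the data to $(y^{[m]},1)$. A key $u\ge1/2$ sends $(y,e)$ to $(G(y),\langle\mu(y)e\rangle)$. The factor $\mu(y)$ equals $1/K$ before halting and $B$ afterwards. Thus one key of the first kind, followed by a sufficiently long block of keys of the second kind, leads to the goal. This finite pattern occurs almost surely.

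For the rest of the proof let $m\notin H$. The orbit $O=\{G^j(y^{[m]}):j\ge0\}$ satisfies $G(O)\subseteq O$ and lies in $\{\operatorname{loc}\le1/4\}$. Define the 5-Lipschitz function

$$D(z)=\langle e\rangle\,\langle4\operatorname{dist}(y,O)\rangle .$$

*Claim 2: $D(F(z,u))\le B\,D(z)\,\mathbf 1_{u>1/4}$ for all $z$ and $u$.*

If $u\le-1/4$, then $F^y=y^{[m]}\in O$. If $|u|\le1/4$, then $F^e=0$. In both cases the left side vanishes.

Let $u>1/4$, so that $F^y=G(y)$ and $F^e\le\mu(y)\langle e\rangle$. If $\operatorname{loc}(y)\le1/2$, then $\mu(y)=1/K$ and $\operatorname{dist}(G(y),O)\le K\operatorname{dist}(y,O)$, so $D(F)\le D(z)$. If $\operatorname{loc}(y)>1/2$, then $D(z)=\langle e\rangle$ and $D(F)\le B\langle e\rangle$.

*Claim 3: For $\vartheta\le1/2$ we have $P^{1/8}_\vartheta(\Diamond\,\mathrm{goal})\le C\vartheta$, with $C$ independent of $m$ and $\vartheta$.*

Fix a perturbation of intensity $\vartheta$. By Claim 2,

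$$D(z_{t+1})\le B\,D(z_t)\mathbf 1_{u_t>1/4}+5|\xi^z_t|.$$

For $t\ge1$, the variable $D(z_t)\mathbf 1_{t\le\tau}$ is $\mathcal F_{t-1}$-measurable. Also $w_{t-1}\le-R$ implies $u_t\le0$, so $\mathbb P(u_t>1/4\mid\mathcal F_{t-1})\le1-p$.

Let $N_t$ and $n_t$ be the $L^\beta(\mathbb P)$-norms of $D(z_t)\mathbf 1_{t\le\tau}$ and $|\xi^z_t|\mathbf 1_{t<\tau}$, respectively. Then $N_0=0$, and Minkowski's inequality gives $N_{t+1}\le\theta N_t+5n_t$. Young's convolution inequality, the bound $|\xi_t^z|^\beta\le\vartheta|\xi_t^z|^\gamma$ and Lemma 1 yield

$$\sum_tN_t^\beta\le\Big(\frac5{1-\theta}\Big)^\beta\sum_tn_t^\beta\le\Big(\frac5{1-\theta}\Big)^\beta\sigma^{-\gamma}C_0\,\vartheta .$$

Within distance $1/8$ of the goal set we have $D\ge1/2$. So the probability of getting there before $\tau$ is at most $2^\beta\sum_tN_t^\beta$, which proves the claim.

Any positive rational $\vartheta\le\min\{1/2,\varepsilon/C\}$ now works. ∎

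### 4.3 Gaussian noise

A Gaussian key of constant amplitude would leave $\mathcal W$ long before a lengthy computation ends. The amplitude must therefore be tiny, and a tiny key protects the data poorly. We resolve this by placing the goal on the key itself and auditing the amplitude afterwards. An amplitude $s$ is legitimate if the machine halts within about $\log_2(1/s)$ steps. An illegitimate amplitude is exposed with probability polynomial in $s$, whereas its chance of reaching the goal is smaller than every power of $s$.

**Theorem 4.** *Let $\nu=\mathcal N(0,1)$, and let $\ell>0$ and $\varepsilon>0$ be rational. There is a computable sequence of explicit systems, indexed by $m$, of dimension 12 and with $\operatorname{Lip}(b)\le\ell$, such that*

$$m\in H\ \Rightarrow\ P_0(\Diamond\,\mathrm{goal})\ge1-\varepsilon,\qquad m\notin H\ \Rightarrow\ P^{1/8}_{1/8}(\Diamond\,\mathrm{goal})\le\varepsilon .$$

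**Proof.** Take $\gamma$ and $C_0$ from Lemma 1 with $R=2/\ell$. The data are $z=(y,e,s)\in\mathbb R^5$, with $z_0=(y^{[m]},1,0)$. Put

$$\chi_1=\langle4\operatorname{loc}(y)-2\rangle,\qquad\chi_2=\langle4\operatorname{loc}(y)-3\rangle,$$

and note that $\chi_2>0$ implies $\chi_1=1$. Define

$$F^y=(1-\chi_1)G(y)+\chi_1y^{[m]},\qquad F^e=\max\{\langle e\rangle/2,\ \chi_2\},\qquad F^s=\max\{\langle s\rangle,\ \chi_2\langle e\rangle\},$$

$$\kappa(z)=\sigma\langle s\rangle,\qquad g(z)=\tfrac12\max\{\langle s\rangle-\langle e\rangle,\ 0\}.$$

Condition (4) holds for all small $\sigma$, uniformly in $m$. The goal set is $\{x\in\mathcal W:|u|\ge1/2\}$.

*Claim 1: If $m\in H$, then $P_0(\Diamond\,\mathrm{goal})\ge1-\exp(-1/(4\sigma^2))$.*

Let the machine halt after $T$ steps. Without perturbation, $z_t=(G^t(y^{[m]}),2^{-t},0)$ for $t\le T$, and $z_{T+1}=(y^{[m]},1,2^{-T})$. From then on the data are periodic, with $e_t\ge2^{-T}=s_t$. So $g(z_t)=0$ always.

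The keys are zero at first, and are then independent copies of $\sigma2^{-T}w_0$. Almost surely some key has $|u_t|\ge1/2$. The first such key puts the process in the goal set unless $|u_t|>1$. With $h=2^T/(2\sigma)$, this exception has probability

$$\frac{\mathbb P(w_0>2h)}{\mathbb P(w_0\ge h)}\le\exp(-h^2),$$

because the Gaussian density satisfies $\varphi(x+h)\le\exp(-h^2)\varphi(x)$ for $x\ge h$. This proves the claim.

Now let $m\notin H$, and fix a perturbation of intensity $1/8$. Put $c_j=\max\{g(z_j),\langle s_j\rangle|\xi^z_j|\}$ for $j<\tau$. If $\tau<\infty$, put $c_\tau=1$ and $c_j=0$ for $j>\tau$. Lemma 1 gives

$$\mathbb E\sum_jc_j^\gamma\le(C_0+1)\,\sigma^{-2\gamma}. \tag{8}$$

*Claim 2: The following holds on every path. Let $t<\tau$ and $\langle s_t\rangle>0$, and let $N\ge3$ be the least integer with $2^{-N}\le\langle s_t\rangle/8$. Then $c_j\ge(8K)^{-N}$ for some $j\in[t,t+2N]$.*

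Put $\delta=(4K)^{-N}$, and suppose that $c_j<2^{-N}\delta$ throughout this interval. Then $\tau>t+2N$. We have $\langle s_{j+1}\rangle\ge\langle s_j\rangle-|\xi^z_j|$ and $2N\delta\le2^{-N}$. Induction on $j$ therefore gives

$$\langle s_j\rangle\ge\langle s_t\rangle-(j-t)\delta\ge7\cdot2^{-N},\qquad|\xi^z_j|<\delta\qquad(t\le j\le t+2N).$$

We next find $i\in[t,t+N]$ such that $\chi_2=0$ at the times $i,\dots,i+N-1$. If $i=t$ fails, then $\chi_2>0$ at some time $j\in[t,t+N)$, and we take $i=j+1$. At time $j$ we have $\chi_1=1$, so $|y_i-y^{[m]}|<\delta$. By induction,

$$|y_{i+l}-G^l(y^{[m]})|\le(2K)^l\delta\le\tfrac14\qquad(0\le l<N).$$

Indeed, the machine never halts, so this bound implies $\operatorname{loc}(y_{i+l})\le1/2$. Then $\chi_1=\chi_2=0$ at time $i+l$, and the next error is at most $K(2K)^l\delta+\delta\le(2K)^{l+1}\delta$. Thus $i$ has the required property.

At each of these $N$ times $j$ we have $\langle e_{j+1}\rangle\le\langle e_j\rangle/2+\delta$. Consequently $\langle e_{i+N}\rangle\le2^{-N}+2\delta\le2\cdot2^{-N}$. It follows that $c_{i+N}\ge g(z_{i+N})>2^{-N}$, a contradiction.

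*Claim 3: $P^{1/8}_{1/8}(\Diamond\,\mathrm{goal})\le C\sigma$, with $C$ independent of $m$ and $\sigma$.*

Choose an integer $\beta$ with $2^\beta\ge4(8K)^\gamma$. In particular $\beta\ge2\gamma+1$. In the situation of Claim 2,

$$\sum_{j\ge t}2^{t-j}c_j^\gamma\ge4^{-N}(8K)^{-\gamma N}\ge2^{-\beta N}\ge\big(\langle s_t\rangle/16\big)^\beta .$$

Summing over $t$ and using (8), we obtain

$$\mathbb E\sum_{t<\tau}\langle s_t\rangle^\beta\le2\cdot16^\beta(C_0+1)\,\sigma^{-2\gamma}.$$

If $X\models_{1/8}\Diamond\,\mathrm{goal}$, then $|u_{t+1}|\ge3/8$ for some $t<\tau$. Since $|\xi^u_t|\le1/8$, this requires $\sigma\langle s_t\rangle|w_t|\ge1/4$. By Markov's inequality, that event has conditional probability at most $(4\sigma\langle s_t\rangle)^\beta\,\mathbb E|w_0|^\beta$. The sum over $t$ is therefore at most $C\sigma^{\beta-2\gamma}\le C\sigma$.

By Claims 1 and 3, every sufficiently small rational $\sigma$ works. ∎

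**Proof of Theorem 1.** The positive statements are Corollary 1. For the negative ones, apply Theorem 3 or 4 with $\varepsilon=1/5$. Run a supposed algorithm with $\vartheta_1=0$, the intensity of that theorem as $\vartheta_2$, $r=1/8$ and precision $1/5$. Its output is at least $3/5$ if $m\in H$ and at most $2/5$ otherwise. It would therefore decide $H$. ∎

The same systems limit deductive methods.

**Corollary 2.** *Let $\varepsilon<1/2$ in Theorem 3 or 4. For every sound proof system with a recursively enumerable set of theorems, there is an $m\notin H$ for which it does not prove $P_0(\Diamond\,\mathrm{goal})<1-\varepsilon$.*

*In particular, let $\nu$ be the fair coin on $\{-1,1\}$. Some system of Theorem 3 satisfies $P^{1/8}_\vartheta(\Diamond\,\mathrm{goal})\le\varepsilon$ but admits no semialgebraic $V:\mathbb R^{10}\to[0,\infty)$ with*

$$V(x_0)<1-\varepsilon,\qquad V\ge1\text{ on the goal set},\qquad\mathbb E\,V(f(x)+b(x)w_0)\le V(x)\text{ on the rest of }\mathcal W.$$

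**Remark 3.** The Euler scheme with step $h$ for a Lipschitz diffusion coefficient $b_0$ has $b=\sqrt h\,b_0$. With bounded increments, Theorem 2 applies for all small $h$. With Gaussian increments, no positive bound on $\operatorname{Lip}(b)$ is sufficient by itself. The choice between the two kinds of noise, which plays no role in the $\mathcal L_1$ analysis [16, Remark 5], is decisive here.

## 5 Polynomial Systems and Unbounded Perturbations

With Gaussian noise and a large alarm gain, every perturbation of the data is detected almost surely. An unprotected coordinate then lets the perturbation supply nondeterministic choices, and nothing else that affects the computation.

A *nondeterministic two-counter machine* has finitely many locations, some of them marked, and finitely many transitions. A transition increments a counter, decrements a positive counter, checks that a counter is zero, or does nothing. A *recurring run* is an infinite run, from the initial location and zero counters, that visits marked locations infinitely often. Deciding whether one exists is $\Sigma^1_1$-hard [1]. We may assume that the initial location has a single outgoing transition, which does nothing.

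**Theorem 5.** *Let $\vartheta_1,\varepsilon\in(0,1)$ be rational, and let $\nu=\mathcal N(0,I_2)$. From a nondeterministic two-counter machine one can compute an explicit system of dimension 11, with polynomial $f$ and $b$, such that:*

1. *if the machine has a recurring run, then $P_{\vartheta_1}(\Box\Diamond\,\mathrm{goal})\ge1-\varepsilon$, witnessed by a deterministic sequence $(\xi_t)$;*
2. *otherwise, $P^{1/8}_\infty(\Box\Diamond\,\mathrm{goal})=0$.*

*Hence robust verification of such systems is $\Sigma^1_1$-hard, however large $\vartheta_2$ is.*

**Proof.** Number the marked locations by distinct rationals in $[3/4,1]$, and the others by distinct rationals in $[0,1/4]$. Number the transitions by a set $\Theta$ of distinct rationals in $[0,\vartheta_1]$. Interpolation gives rational polynomials with the following values at each $\theta\in\Theta$:

- $Q(\theta)$ and $Q'(\theta)$ are the source and target of $\theta$;
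- $M_j(\theta)$ is $1/2$ if $\theta$ increments counter $j$, is $2$ if it decrements that counter, and is $1$ otherwise;
- $Z_j(\theta)$ is $1$ if $\theta$ checks that counter $j$ is zero, and is $0$ otherwise.

The state is $(z,\iota,u,v,a)$, where $z=(l,y^1,y^2,s)$ and $v\in\mathbb R^4$. Put

$$F=\big(Q'(\iota),\ M_1(\iota)y^1,\ M_2(\iota)y^2,\ s/2\big),$$

$$J=\prod_{\theta\in\Theta}(\iota-\theta)^2+(l-Q(\iota))^2+\sum_{j=1}^2Z_j(\iota)^2(y^j-1)^2+\|v-uz\|_2^2 .$$

Writing $w_t=(w'_t,w''_t)$, the dynamics are

$$
\begin{aligned}
z_{t+1}&=F(X_t)+\xi^z_t, &\iota_{t+1}&=\xi^\iota_t,\\
u_{t+1}&=s_tw'_t+\xi^u_t, & v_{t+1}&=s_tF(X_t)w'_t+\xi^v_t,\\
a_{t+1}&=16a_tw'_t+J(X_t)w''_t+\xi^a_t .
\end{aligned}
$$

Initially $l$ is the initial location, $y^1=y^2=1$, $s=\varepsilon/2$, $\iota$ is the first transition, and the other coordinates vanish. Let $\mathcal W=[-1,1]^{11}$, with goal set $\{x\in\mathcal W:l\ge1/2\}$.

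*Claim 1: Every infinite run is followed, inside $\mathcal W$, with probability at least $1-\varepsilon$ under a deterministic perturbation of intensity $\vartheta_1$.*

Let $\xi^\iota$ list the transitions of the run after the first, and set the other components to zero. Then $(l_t,y^1_t,y^2_t)$ is the code of the $t$-th configuration, $v_t=u_tz_t$, and $J(X_t)=a_t=0$. The process leaves $\mathcal W$ only if some $|u_t|>1$. By Chebyshev's inequality, this has probability at most $\sum_t4^{-t}s_0^2\le\varepsilon$.

*Claim 2: Under any perturbation, almost every path that stays in $[-9/8,9/8]^{11}$ encodes an infinite run.*

Given $\mathcal F_t$, the variable $a_{t+1}$ is Gaussian with variance $256a_t^2+J(X_t)^2$. So almost surely $a_{t+1}\ne0$ whenever $a_t\ne0$ or $J(X_t)\ne0$. For a standard Gaussian $w$ and any $c\in\mathbb R$,

$$\mathbb E|c+w|^{-1/2}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|x|^{-1/2}\,dx<3 .$$

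Hence $\mathbb E[|a_{t+1}|^{-1/2}\mid\mathcal F_t]\le\frac34|a_t|^{-1/2}$ on $\{a_t\ne0\}$. On this event $\sum_{j\ge t}|a_j|^{-1/2}$ is almost surely finite, so $|a_j|\to\infty$. It follows that almost every bounded path has $J(X_t)=0$ for all $t$.

As in (5), $v_{t+1}-u_{t+1}z_{t+1}$ equals $-s_t\xi^z_tw'_t$ plus an $\mathcal F_t$-measurable vector. It is therefore almost surely nonzero when $s_t\xi^z_t\ne0$. By induction, almost every bounded path has $s_t=2^{-t}s_0\ne0$ and $\xi^z_t=0$ for all $t$.

On such a path, $J(X_t)=0$ says that $\iota_t$ is a transition from the current location whose zero test, if any, succeeds. The map $F$ executes it exactly. Decrementing a zero counter would give $y^j=2$, which is outside the box. This proves the claim.

Claim 1 gives statement 1. If $X\models_{1/8}\Box\Diamond\,\mathrm{goal}$, then $X$ stays in $[-9/8,9/8]^{11}$ and $l_t\ge3/8$ infinitely often. By Claim 2 it almost surely encodes a recurring run, which gives statement 2. ∎

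**Corollary 3.** *For each rational $\vartheta_1\in(0,1)$ there is a polynomial system of dimension 11 with $\nu=\mathcal N(0,I_2)$ for which no finite-state model satisfies (2) for all LTL formulas. This holds for every $\vartheta_2\in(\vartheta_1,\infty]$ and $r\le1/8$, and the model need not be computable.*

The proof is in Appendix C.

**Remark 4.** Intensity $\infty$ includes all $\mathcal L_1$-bounded perturbations that are independent of the noise. So the inclusions of [16, Corollary 3] cannot hold in general unless $\xi_t$ may depend on $w_t$. The Wasserstein balls used in the proof there do allow this dependence. Passing from point masses to independent random variables, of any size, is not enough.

## 6 Conclusion

Point-mass robustness makes infinite-horizon verification decidable, up to a tolerance in the labels, when the noise is bounded and effective and enters through a contraction. For scalar bounded noise, the Lipschitz bound cannot be raised above one. For scalar Gaussian noise, no positive bound suffices. The obstruction that Meng and Liu observed for IMCs thus extends to every algorithm and every sound, effective proof system.

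The critical value $\ell=1$ for bounded noise is not settled here. Our lower bounds use fewer noise inputs than state variables, so they say nothing about uniformly nondegenerate noise, and we have not tried to minimize their dimensions. It also remains to study stochastic differential equations, where a perturbation of the drift can react to the noise without a delay of one step.

## References

1. Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41(1) (1994)
2. Asarin, E., Bouajjani, A.: Perturbed Turing machines and hybrid systems. In: LICS (2001)
3. Athans, M., Ku, R., Gershwin, S.B.: The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. IEEE Trans. Autom. Control 22(3) (1977)
4. Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)
5. Bournez, O., Graça, D.S., Hainry, E.: Computation with perturbed dynamical systems. J. Comput. Syst. Sci. 79(5) (2013)
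6. Bouyer, P., Brihaye, T., Randour, M., Rivière, C., Vandenhove, P.: Decisiveness of stochastic systems and its application to hybrid models. arXiv:2001.04347 (2020)
7. Condon, A., Lipton, R.J.: On the complexity of space bounded interactive proofs. In: FOCS (1989)
8. Cramer, R., Dodis, Y., Fehr, S., Padró, C., Wichs, D.: Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In: EUROCRYPT (2008)
9. Fränzle, M.: Analysis of hybrid systems: an ounce of realism can save an infinity of states. In: CSL (1999)
10. Gracia, I., Lahijanian, M.: Beyond interval MDPs: tight and efficient abstractions of stochastic systems. arXiv:2507.02213 (2025)
11. Gracia, I., Lahijanian, M.: On the optimality of uncertain MDP abstractions. arXiv:2604.13377 (2026)
12. Haesaert, S., Soudjani, S.: Robust dynamic programming for temporal logic control of stochastic systems. arXiv:1811.11445 (2018)
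13. Henzinger, T.A., Raskin, J.-F.: Robust undecidability of timed and hybrid systems. In: HSCC (2000)
14. Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theor. Comput. Sci. 132 (1994)
15. Liu, J.: Robust abstractions for control synthesis: completeness via robustness for linear-time properties. In: HSCC (2017). See also arXiv:1803.01387
16. Meng, Y., Liu, J.: Robustly complete finite-state abstractions for verification of stochastic systems. arXiv:2205.01854 (2022)
17. Meng, Y., Liu, J.: Robustly complete finite-state abstractions for control synthesis of stochastic systems. arXiv:2303.05566 (2023)
18. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
19. Ratschan, S.: Converse theorems for safety and barrier certificates. IEEE Trans. Autom. Control 63(8) (2018)
20. Xue, B.: Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973 (2026)

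## A Proofs of Section 3

**Proof of Corollary 1.** In Theorem 1(2) with $\ell<1$, condition (3) holds with $\lambda=\ell$. For an explicit system, a rational $\Lambda$ can be computed by induction on the terms defining $f$ and $b$. All boxes and points in the construction can be chosen rational, so the sets $\operatorname{Post}(q,\zeta,j)$ are computable. Since $\nu$ is effective, we can compute the transition graph of $\mathbb I$ and approximate its probabilities.

By [4, Section 10.6], $P_{\mathbb I}(\Psi)$ is a maximal reachability probability in the product of $\mathbb I$ with a deterministic Rabin automaton. The target set depends only on the graph, and the maximum is attained by one of finitely many deterministic memoryless policies. For each of them, removing the target and the states that cannot reach it leaves a nonsingular linear system. Hence $P_{\mathbb I}(\Psi)$ can be approximated within $\varepsilon$, and (2) shows that the result is a valid output.

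Now let $\nu$ be Gaussian and $\ell=0$, so that $b$ is constant on $\mathcal W^+$. If this constant is zero, replace $\nu$ by the point mass at zero. Otherwise, compute an integer $R_0$ such that $f(x)+bw+\xi\notin\mathcal W^+$ whenever $x\in\mathcal W^+$, $|\xi|\le\vartheta_2$ and $|w|\ge R_0$.

Clipping $w_t$ to $[-R_0,R_0]$ changes neither the exit time from $\mathcal W^+$ nor the path before that time. For $r\le1$, these two determine whether $X\models_r\Psi$. The clipped law is bounded and effective, and (3) holds with $\lambda=0$. The first part of the proof therefore applies. ∎

## B Proofs of Section 4

**Proof of Lemma 2.** For each location $l$ we define an explicit map $G_l$ that acts correctly on codes with that location. At the halting location it is the identity. An increment sets the new location and halves a coordinate, which is an affine map. A test-and-decrement instruction has two affine branches, $G_l^0$ for a zero counter and $G_l^+$ for a positive one. If $y'$ is the coordinate of that counter, then $\zeta=\max\{2y'-1,0\}$ equals 1 on codes of the first kind and 0 on codes of the second. Take $G_l=\zeta G_l^0+(1-\zeta)G_l^+$.

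Let $E_l$ be the Lagrange polynomial equal to 1 at $l$ and to 0 at the other locations, and set

$$G(y)=\Big\langle\sum_lE_l(\operatorname{loc}\langle y\rangle)\,G_l(\langle y\rangle)\Big\rangle .$$

This map is explicit and acts correctly on codes. It is globally Lipschitz because its argument is clipped to a compact box. ∎

**Proof of Corollary 2.** By soundness, the statement $P_0(\Diamond\,\mathrm{goal})<1-\varepsilon$ is provable for no $m\in H$. If it were provable for all $m\notin H$, then both $H$ and its complement would be recursively enumerable, and $H$ would be decidable.

A function $V$ as in the corollary makes $V(X_t)$ a nonnegative supermartingale for the unperturbed process stopped on entering the goal set or $\Delta$. Thus it proves $P_0(\Diamond\,\mathrm{goal})\le V(x_0)<1-\varepsilon$. For the fair coin, the expectation is an average of two terms. So the existence of such a $V$ with a semialgebraic description of a given size, with arbitrary real coefficients, is a first-order sentence over the reals. It is decidable by Tarski's theorem. Enumerating the sizes gives a sound, recursively enumerable proof system, and the first part applies. ∎

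## C Proofs of Section 5

**Proof of Corollary 3.** Consider the following machine. Its first transition enters a marked location, where it stays for a nondeterministically chosen number $m\ge1$ of steps and counts them. It then moves to unmarked locations and tests whether $m$ is a power of two. If so, it loops forever at a second marked location. If not, it blocks.

Take the system of Theorem 5 for this machine, with $\varepsilon=1/2$. Let $\Psi_m$ be the LTL formula stating that $\mathrm{goal}$ holds at times $1,\dots,m$, fails at time $m+1$, and holds infinitely often. All location numbers are at distance at least $1/4$ from $1/2$. Hence the two claims in the proof of Theorem 5 give $P_{\vartheta_1}(\Psi_m)\ge1/2$ if $m$ is a power of two, and $P^{1/8}_\infty(\Psi_m)=0$ otherwise. If $\mathbb I$ satisfied (2), then $\{m:P_{\mathbb I}(\Psi_m)>0\}$ would be the set of powers of two.

Draw an edge $q\to q'$ when some distribution available at $q$ gives positive mass to $q'$. Call a state *live* if $\Box\Diamond\,\mathrm{goal}$ has positive probability from it under some policy. Then $P_{\mathbb I}(\Psi_m)>0$ exactly when some path of length $m+1$ from the initial state has the labels prescribed by $\Psi_m$ and ends in a live state. The same description holds if policies are restricted to time-dependent sequences of matrices, as in [16].

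This set of integers $m$ is accepted by a finite automaton over a one-letter alphabet, so it is ultimately periodic. The set of powers of two is not. ∎
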